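\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, mathrsfs, stmaryrd, tikz}
\usepackage{hyperref}

\newcommand{\cp}{\fatsemi}
\newcommand{\id}{\mathsf{id}}
\newcommand{\cat}[1]{\mathscr{#1}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\PolyCirc}{\mathsf{PolyCirc}}
\newcommand{\FinSet}{\mathsf{FinSet}}
\newcommand{\compare}{\mathsf{compare}}

\begin{document}
\title{A Short Proof of the Extension Theorem for Reverse Derivative Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Extension Theorem}
\institute{}
\maketitle

\begin{abstract}
Reverse derivative categories (RDCs) axiomatise the differentiation performed by
backpropagation. The extension theorem of Wilson and Zanasi says that, in a
category given by generators and equations, the RDC axioms need only be checked
on the generators. Its proof expands third and fourth reverse derivatives of a
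composite. We give a short, self-contained proof without these expansions. The
additivity axiom turns out to be redundant, and the two higher-order axioms are
handled by cutting the reverse chain rule into three layers. We then recover the
result that polynomial circuits with a comparator form a functionally complete
RDC over every finite commutative semiring.
\end{abstract}

\section{Introduction}

Reverse derivative categories~\cite{rdc} are a setting for gradient-based
learning in which a model is a morphism $f$ and training uses its reverse
derivative $\R[f]$~\cite{lenses}. To design a class of models, one would like to
list some primitive operations, choose their reverse derivatives, and know that
the result is an RDC. The \emph{extension theorem} of Wilson and
Zanasi~\cite[Theorem~2]{wz} gives this guarantee. It is the main technical result
of their paper, and their functionally complete RDC of polynomial circuits is
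built with it.

The difficulty lies in two axioms, linearity of change and symmetry of partials,
which involve $\R^{(3)}$ and $\R^{(4)}$ respectively. The proof
in~\cite[Appendix~A]{wz} consists of six lemmas proved by diagram
rewriting.\footnote{Numbering and comparisons refer to the arXiv
version~\cite{wz}. There is also a journal version~\cite{wzj}.} Two of them begin
by expanding these iterates on a composite $f \cp g$, and the expansions are long
enough to be largely omitted there.

In this paper we prove the theorem while expanding only $\R^{(2)}[f \cp g]$, at
zero and in one component. The proof rests on two observations. First, additivity
of change needs no induction, since it is what $\R$ makes of the naturality of
copy and discard. Second, $\R[f \cp g]$ is a composite of three layers. Passing a
change backwards through them gives the chain rule for the forward derivative
$\D$, and passing a change forwards through them gives linearity. Symmetry then
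follows by using the forward chain rule twice.

Several ingredients have precedents. The forward chain rule is derived from the
first-order reverse axioms by a direct calculation of Cockett et
al.~\cite[Theorem~16]{rdc}, and by Capucci et al.~\cite[Theorem~54]{fib} through
a functor on lenses of lenses. Our derivation is closest to Biggin and Lemay's
treatment of transposes~\cite[Lemmas~2.6 and~3.3]{faa}, which also evaluates a
reverse chain rule at zero; the layers let us do without their calculus of
partial reverse derivatives. That the forward pairing rule follows from the chain
rule is due to Lemay~\cite{lemay}. Our treatment of symmetry is the familiar
reading of that axiom as naturality of the canonical flip~\cite{tangent,lemay}.
We have not seen the redundancy of additivity stated before. No result of these
papers is assumed below.

\paragraph{Synopsis}
Section~\ref{sec:rdc} fixes the axioms and draws two consequences from the
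structural ones. Section~\ref{sec:ext} proves the extension theorem. The whole
proof consists of Lemmas~\ref{lem:add} and~\ref{lem:forward} and the argument
under Theorem~\ref{thm:ext}. Sections~\ref{sec:poly} and~\ref{sec:complete} apply
it to polynomial circuits and functional completeness.

\section{Reverse Derivative Categories}
\label{sec:rdc}

\begin{definition}[\cite{cdc}]
A \textbf{cartesian left-additive category} is a category with chosen finite
products in which every object $A$ carries a commutative monoid $(+_A, 0_A)$, the
monoid on a product being the componentwise one.
\end{definition}

We write $f \cp g$ for `$f$, then $g$', and $\sigma$, $\Delta$, $!$ for symmetry,
copy and discard. Products are treated as strictly associative and unital.
Variables $x, y, \ldots$ stand for arbitrary morphisms out of a common object,
with $f(x) := x \cp f$ and $(x,y) := \langle x,y \rangle$. An equation in
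variables is therefore an equation between morphisms, as one sees by taking the
variables to be projections. A star $*$ marks a component whose value is not
needed.

We call a morphism \textbf{structural} if it is a finite product of morphisms
$\id$, $\sigma$, $\Delta$, $+$, $!$, $0$. For example, $\pi_0 = \id \times {!}$
is structural. The \textbf{mirror image} $m^\circ \colon B \to A$ of such a
product $m \colon A \to B$ is obtained by the exchanges
\[
  \id \leftrightarrow \id \qquad
  \sigma_{X,Y} \leftrightarrow \sigma_{Y,X} \qquad
  \Delta \leftrightarrow {+} \qquad
  {!} \leftrightarrow 0 .
\]

\begin{definition}[{\cite[Definition~2]{wz}}]
\label{def:rdc}
Consider a cartesian left-additive category with an operator $\R$ sending each
$f \colon A \to B$ to a morphism $\R[f] \colon A \times B \to A$. Define
$\D[f] \colon A \times A \to B$ by
\begin{equation}
  \label{eq:D}
  \R[\R[f]]\big((x,0),v\big) = \big(*,\ \D[f](x,v)\big).
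\end{equation}
The category is a \textbf{reverse derivative category} if the following hold.

\smallskip\noindent
\textbf{[ARD.1]} (Structural axioms) For $m$ any of
$\id, \sigma, \Delta, +, !, 0$, and all $f, g$ of suitable types,
\begin{align}
  \R[m](x,y) &= m^\circ(y), \label{eq:Rm} \\
  \R[f \cp g](x,y) &= \R[f]\big(x,\ \R[g](f(x),y)\big), \label{eq:Rcomp} \\
  \R[f \times g]\big((x,x'),(y,y')\big)
    &= \big(\R[f](x,y),\ \R[g](x',y')\big). \label{eq:Rprod}
\end{align}
\textbf{[ARD.2]} (Additivity of change) For all $f$,
\[ \R[f](x,y+z) = \R[f](x,y) + \R[f](x,z), \qquad \R[f](x,0) = 0. \]
\textbf{[ARD.3]} (Linearity of change) For all $f$,
\[ \D[\R[f]]\big((x,y),(0,z)\big) = \R[f](x,z). \]
\textbf{[ARD.4]} (Symmetry of partials) For all $f$, with
$\D^{(2)}[f] := \D[\D[f]]$,
\[ \D^{(2)}[f]\big((x,u),(v,w)\big) = \D^{(2)}[f]\big((x,v),(u,w)\big). \]
\end{definition}

Axioms ARD.2, ARD.3 and ARD.4 are RD.2, RD.6 and RD.7
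of~\cite[Definition~13]{rdc}. The next two lemmas assume ARD.1 alone. We may
therefore apply them to any morphism, including $\R[f]$ and $\D[f]$, before
knowing that the category is an RDC.

\begin{lemma}
\label{lem:add}
ARD.1 implies ARD.2. In particular, it implies $\D[f](x,0) = 0$ for all $f$.
\end{lemma}

\begin{proof}
Apply $\R$ to $f \cp \Delta = \Delta \cp (f \times f)$ and evaluate at
$(x,(y,z))$. By ARD.1 the left side gives $\R[f](x,y+z)$ and the right side gives
$\R[f](x,y) + \R[f](x,z)$. In the same way, $f \cp {!} = {!}$ gives
$\R[f](x,0) = 0$. This last equation, used for $\R[f]$ in~\eqref{eq:D}, gives
$\D[f](x,0) = 0$. \qed
\end{proof}

For $f \colon A \to B$ and $g \colon B \to C$, we cut the string diagram
of~\eqref{eq:Rcomp} into three layers:
\begin{center}
\begin{tikzpicture}[x=1cm,y=0.55cm]
  \draw (0,2) node[left] {$A$} -- (5.3,2);
  \fill (0.5,2) circle (2pt);
  \draw (0.5,2) to[out=-90,in=180] (1.1,1) -- (3.1,1);
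  \draw (0,0) node[left] {$C$} -- (3.1,0);
  \draw (4.1,0.5) -- (5.3,0.5);
  \draw (6.3,1.25) -- (7,1.25) node[right] {$A$};
  \node[draw,fill=white] at (1.6,1) {$f$};
  \draw (3.1,-0.4) rectangle (4.1,1.4);
  \node at (3.6,0.5) {$\R[g]$};
  \draw (5.3,0.1) rectangle (6.3,2.4);
  \node at (5.8,1.25) {$\R[f]$};
  \draw[dashed] (2.5,-1.3) -- (2.5,2.6);
  \draw[dashed] (4.7,-1.3) -- (4.7,2.6);
  \node at (1.3,-1) {$p$};
  \node at (3.6,-1) {$q$};
  \node at (5.8,-1) {$r$};
\end{tikzpicture}
\end{center}
That is, $\R[f \cp g] = p \cp q \cp r$ with
$p = \langle \id_A, f \rangle \times \id_C$, $q = \id_A \times \R[g]$ and
$r = \R[f]$. The inputs to the three layers are
\begin{equation}
  \label{eq:layers}
  (x,y), \qquad \big(x, f(x), y\big), \qquad \big(x, \R[g](f(x),y)\big).
\end{equation}

\begin{lemma}
\label{lem:forward}
ARD.1 implies the following.
\begin{enumerate}
  \item[(a)] If $m$ is structural, then $\R[m] = {!} \times m^\circ$ and
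    $\D[m] = {!} \times m$. In particular, both are structural.
  \item[(b)] $\D[f \cp g](x,v) = \D[g]\big(f(x), \D[f](x,v)\big)$.
  \item[(c)] $\D[\langle f,g \rangle] = \langle \D[f], \D[g] \rangle$, and
    \[ \D[f \times g]\big((x,x'),(v,v')\big)
       = \big(\D[f](x,v),\ \D[g](x',v')\big). \]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:Rprod}, equation~\eqref{eq:Rm} extends to products, which is the
first claim. Applying it to ${!} \times m^\circ$ gives
$\R[\R[m]]((x,0),v) = (0, m(v))$.

(b) We compute $\R[p \cp q \cp r]((x,0),v)$ by~\eqref{eq:Rcomp}. When $y = 0$,
the inputs~\eqref{eq:layers} are $(x,0)$, $(x,f(x),0)$ and, by
Lemma~\ref{lem:add}, $(x,0)$. So $\R[f]$ and $\R[g]$ are both differentiated at
points where~\eqref{eq:D} applies. Put $b = \D[f](x,v)$ and $c = \D[g](f(x),b)$.
Passing $v$ backwards, and using~\eqref{eq:Rprod} for $q$ and $p$, we get
\[
  v \ \overset{\R[r]}{\longmapsto}\ (*,b)
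    \ \overset{\R[q]}{\longmapsto}\ (*,*,c)
    \ \overset{\R[p]}{\longmapsto}\ (*,c).
\]
Hence $\D[f \cp g](x,v) = c$.

(c) By (a) and (b), $\D[h] \cp \pi_i = \D[h \cp \pi_i]$. Taking
$h = \langle f,g \rangle$ gives the first equation. The second follows from it,
(a) and (b), since $f \times g = \langle \pi_0 \cp f, \pi_1 \cp g \rangle$. \qed
\end{proof}

\section{Reverse Derivatives and Algebraic Presentations}
\label{sec:ext}

A presentation $(\mathit{Obj}, \Sigma, E)$ consists of generating objects,
generating morphisms between words of such objects, and equations between terms.
A \emph{term} is built from $\Sigma$ and $\id, \sigma, \Delta, +, !, 0$ using
$\cp$ and $\times$. The presented category $\cat{C}$ has words as objects. Its
morphisms are terms modulo $E$ and the laws of cartesian left-additive
categories.

Suppose a morphism $\R[s] \colon A \times B \to A$ of $\cat{C}$ is chosen for
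each generator $s \colon A \to B$. Read as a recursion, ARD.1 then assigns a
morphism $\R[t]$ to every term $t$. As in~\cite[Remark~3]{wz}, the choice is
\textbf{well-defined} if terms that are equal in $\cat{C}$ receive the same
value.

\begin{theorem}[Extension theorem, {\cite[Theorem~2]{wz}}]
\label{thm:ext}
Let $(\mathit{Obj}, \Sigma, E)$ present $\cat{C}$, and fix a well-defined choice
of $\R[s]$ for $s \in \Sigma$. If every $s \in \Sigma$ satisfies ARD.3 and ARD.4,
then $\R$ makes $\cat{C}$ a reverse derivative category.
\end{theorem}

\begin{proof}
Being well-defined, $\R$ is an operator on morphisms, and it satisfies ARD.1 by
construction. Thus ARD.2 holds by Lemma~\ref{lem:add}, and
Lemma~\ref{lem:forward} applies throughout $\cat{C}$. We prove ARD.3 and ARD.4 by
induction on terms. They hold on $\Sigma$ by hypothesis. For structural $m$,
Lemma~\ref{lem:forward}(a) shows that both sides of ARD.3 are $m^\circ(z)$ and
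both sides of ARD.4 are $m(w)$. Now suppose they hold for $f$ and $g$.

\smallskip\noindent\emph{Linearity.}
By Lemma~\ref{lem:forward}(b), we compute $\D[\R[f \cp g]]((x,y),(0,z))$ by
passing $(0,z)$ forwards through $p$, $q$, $r$ at the inputs~\eqref{eq:layers}.
Using Lemma~\ref{lem:forward}(c) for $p$ and $q$, we get
\[
  (0,z) \overset{\D[p]}{\longmapsto} (0,0,z)
        \overset{\D[q]}{\longmapsto} \big(0, \R[g](f(x),z)\big)
        \overset{\D[r]}{\longmapsto} \R[f]\big(x, \R[g](f(x),z)\big).
\]
The three steps use Lemma~\ref{lem:add}, ARD.3 for $g$, and ARD.3 for $f$. The
result is $\R[f \cp g](x,z)$, as required. Likewise
$\R[f \times g] = (\id \times \sigma \times \id) \cp (\R[f] \times \R[g])$, and
passing forwards through these two layers at $(x,x',y,y')$ gives
\[
  (0,0,z,z') \longmapsto (0,z,0,z') \longmapsto
  \big(\R[f](x,z), \R[g](x',z')\big).
\]
This is ARD.3 for $f \times g$.

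\smallskip\noindent\emph{Symmetry.}
Lemma~\ref{lem:forward}(b) says that
$\D[f \cp g] = \langle \pi_0 \cp f, \D[f] \rangle \cp \D[g]$. Applying
Lemma~\ref{lem:forward} to this composite,
\[
  \D^{(2)}[f \cp g](x,u,v,w) =
  \D^{(2)}[g]\big(f(x),\, \D[f](x,u),\, \D[f](x,v),\, \D^{(2)}[f](x,u,v,w)\big).
\]
Exchanging $u$ and $v$ fixes the last argument, by ARD.4 for $f$. It swaps the
middle two, which leaves the value unchanged by ARD.4 for $g$. So composition
preserves ARD.4. Pairing preserves it too, as $\D^{(2)}$ commutes with pairing by
Lemma~\ref{lem:forward}(c). Hence it holds for
$f \times g = \langle \pi_0 \cp f, \pi_1 \cp g \rangle$. \qed
\end{proof}

\begin{remark}
The statement in~\cite{wz} also asks that the generators satisfy ARD.2. By
Lemma~\ref{lem:add}, this already follows from well-definedness.
\end{remark}

In applications one wants to test well-definedness on $E$ alone, and not on the
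laws of cartesian left-additive categories. The following supplement shows that
ARD.2 on generators is exactly what permits this. So the theorem of~\cite{wz}
also holds if `well-defined' is read as referring only to $E$. The category used
in the proof is that of additive lenses~\cite{lenses,fib}.

\begin{proposition}
\label{prop:wd}
A choice of $\R[s]$ for $s \in \Sigma$ is well-defined if and only if every
generator satisfies ARD.2 and $\R[t] = \R[t']$ in $\cat{C}$ for every equation
$t = t'$ of $E$.
\end{proposition}

\begin{proof}
Necessity follows from Lemma~\ref{lem:add}. For sufficiency, let $\cat{L}$ have
the objects of $\cat{C}$, and as morphisms $A \to B$ the pairs $(f,\rho)$ with
$f \colon A \to B$ and $\rho \colon A \times B \to A$, where $\rho$ preserves $+$
and $0$ in its second argument. These form a category, with identities
$(\id,\pi_1)$ and composition given by the formula in~\eqref{eq:Rcomp}.

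Equip $\pi_0$ and $\pi_1$ with the second components $y \mapsto (y,0)$ and
$z \mapsto (0,z)$. This makes $B \times B'$ a product in $\cat{L}$: the pairing
of $(f,\rho)$ and $(f',\rho')$ is $\langle f,f' \rangle$ with second component
$\rho(x,y) + \rho'(x,z)$, and it is unique because $(y,z) = (y,0) + (0,z)$. The
empty word is terminal because $\rho(x,0) = 0$. Adding pairs componentwise makes
each hom-set a commutative monoid, preserved by precomposition and by
postcomposition with projections. So $\cat{L}$ is cartesian left-additive, with
$+_A = \pi_0 + \pi_1$.

By these formulas, $\id, \sigma, \Delta, +, !, 0$ have in $\cat{L}$ the second
components~\eqref{eq:Rm}, and the product of morphisms is given
by~\eqref{eq:Rprod}. Interpreting each generator $s$ as $(s,\R[s])$ therefore
interprets each term $t$ as $(t,\R[t])$. This interpretation satisfies the
cartesian left-additive laws, and it satisfies $E$ by hypothesis. Hence terms
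equal in $\cat{C}$ have the same interpretation. \qed
\end{proof}

\section{Polynomial Circuits}
\label{sec:poly}

We now apply the theorem to the circuits of~\cite{wz}.

\begin{definition}
For a commutative semiring $S$, the cartesian left-additive category
$\PolyCirc_S$ is presented by one object, a multiplication $\mu \colon 2 \to 1$,
and a constant $s \colon 0 \to 1$ for each $s \in S$. The equations say that
$\mu$ is commutative and associative, has the constant $1$ as unit, distributes
over $+$ and is annihilated by $0$, and that the constants respect zero, addition
and multiplication in $S$.

The category $\PolyCirc^=_S$ has a further generator $\compare \colon 2 \to 1$,
with equations $\compare(s,s) = 1$ and $\compare(s,t) = 0$ for constants
$s \neq t$.
\end{definition}

\begin{theorem}[{\cite[Proposition~1 and Theorem~5]{wz}}]
\label{thm:poly}
Both categories are RDCs, with
\[
  \R[\mu]\big((x_1,x_2),y\big) = (x_2 y,\ x_1 y), \qquad
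  \R[s] = \R[0], \qquad \R[\compare] = \R[+].
\]
\end{theorem}

\begin{proof}
We first use Proposition~\ref{prop:wd}. Each chosen derivative is additive in its
second argument. For the five laws of $\mu$, both sides have the reverse
derivative shown below, where $y$ is the change in output:
\[
\begin{array}{l@{\qquad\qquad}l}
  x_1 x_2 = x_2 x_1 & (x_2 y,\ x_1 y) \\
  (x_1 x_2) x_3 = x_1 (x_2 x_3) & (x_2 x_3 y,\ x_1 x_3 y,\ x_1 x_2 y) \\
  1 \cdot x = x & y \\
  x_1 (x_2 + x_3) = x_1 x_2 + x_1 x_3 & (x_2 y + x_3 y,\ x_1 y,\ x_1 y) \\
  0 \cdot x = 0 & 0
\end{array}
\]
Every other equation has no inputs, so the reverse derivatives of its two sides
map to the terminal object and agree. Thus $\R$ is well-defined.

It remains to check ARD.3 and ARD.4 on the generators and apply
Theorem~\ref{thm:ext}. These axioms mention $f$ only through $\R[f]$, so the
constants and $\compare$ inherit them from the structural morphisms $0$ and $+$.
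In $\R[\mu]$ the input $y$ is copied into two multiplications, so ARD.1
and~\eqref{eq:D} give $\D[\mu](x,u) = x_2 u_1 + x_1 u_2$.
Lemma~\ref{lem:forward} then yields
\begin{align*}
  \D[\R[\mu]]\big((x,y),(0,z)\big) &= (x_2 z,\ x_1 z), \\
  \D^{(2)}[\mu](x,u,v,w) &= u_1 v_2 + u_2 v_1 + x_2 w_1 + x_1 w_2 .
\end{align*}
The first is $\R[\mu](x,z)$, and the second is symmetric in $u$ and $v$. \qed
\end{proof}

\section{Functional Completeness}
\label{sec:complete}

Let $S$ be a finite commutative semiring, and let $\FinSet_S$ be the category
whose morphisms $m \to n$ are the functions $S^m \to S^n$. A category is
\textbf{functionally complete} for $S$ if it has a full, identity-on-objects
functor to $\FinSet_S$. As a function, $\compare(x,y)$ is $1$ if $x = y$ and $0$
otherwise. The last step is the function-table argument of Wilson and Zanasi,
which needs no simplification. We include it with the assumptions on the functor
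made explicit.

\begin{theorem}[{\cite[Theorem~4]{wz}}]
\label{thm:complete}
Let $\cat{C}$ be cartesian and let $\mathsf{F} \colon \cat{C} \to \FinSet_S$ be
strict monoidal and identity-on-objects. Then $\mathsf{F}$ is full if and only if
its image contains the constants, addition, multiplication and $\compare$.
\end{theorem}

\begin{proof}
Necessity is immediate. Conversely, $\mathsf{F}$ preserves discard maps, hence
projections and pairing. So its image contains the projections and is closed
under composition and pairing. Every $f \colon S^m \to S$ is then in the image,
since
\[
  f(x) = \sum_{a \in S^m} f(a) \prod_{i=1}^{m} \compare(a_i, x_i).
\]
A function into $S^n$ is a tuple of $n$ such functions. \qed
\end{proof}

\begin{corollary}
For every finite commutative semiring $S$, the category $\PolyCirc^=_S$ is a
functionally complete RDC.
\end{corollary}

\begin{proof}
It is an RDC by Theorem~\ref{thm:poly}. The functions named by its generators
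satisfy its equations, so they define a functor to $\FinSet_S$. This functor is
full by Theorem~\ref{thm:complete}. \qed
\end{proof}

\section{Conclusions and Future Work}

The extension theorem becomes short once the consequences of ARD.1 are drawn for
all morphisms before the induction begins. The argument also gives a little more
than the original statement. Axiom ARD.2 can be removed from the definition of an
RDC. Moreover, neither of the inductions for ARD.3 and ARD.4 uses the other
axiom, so each axiom extends from the generators on its own.

Lemma~\ref{lem:add} uses naturality of discard, which fails for partial maps. It
would be useful to know how much of the argument carries over to circuits with
partially defined operations, such as division.

\end{document}
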